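# A Short Proof of the Coverage Theorem for Least Squares Costs

Claude

*Autonomous unpublished manuscript*

***Abstract*— Carè, Garatti and Campi showed that, for $N$ independent and identically distributed observations, the empirical costs of a least squares estimate can be enlarged by explicit margins so that the $i$-th smallest bounds the cost of a new observation with probability at least $i/(N+1)$. A margin is infinite when its observation weighs too much against the others. We prove their theorem with the same constants and no further assumptions. The proof ranks the observations by a leave-one-out score, the training cost plus twice the test cost, and compares two scores by completing a square once. The same computation gives thresholds that are never larger than those of the theorem. A separate short argument proves the refined bound from which the theorem was originally deduced.**

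## I. INTRODUCTION AND PROBLEM SET-UP

Let $(A_1,b_1),\ldots,(A_{N+1},b_{N+1})$ be independent and identically distributed (i.i.d.) elements of $\mathbb{R}^{n\times d}\times\mathbb{R}^n$ with an arbitrary distribution $F$, and write

$$f_k(x):=\|A_kx-b_k\|^2 .$$

The first $N$ pairs are the data, and the last one has not yet been observed. The least squares estimate $\hat x_N$ minimizes $f_1+\cdots+f_N$, with ties broken by any measurable rule. Its *empirical costs* and its *new cost* are, respectively,

$$\mathbf q_j:=f_j(\hat x_N),\quad j=1,\ldots,N,\qquad\text{and}\qquad \mathbf q:=f_{N+1}(\hat x_N).$$

*Definition 1 ([1]):* A threshold $\mathbf c$ computed from the data has *mean coverage* $\Pr\{\mathbf q\le\mathbf c\}$, where the probability is taken over all $N+1$ observations. ⋆

If the costs $\mathbf q_1,\ldots,\mathbf q_N,\mathbf q$ were exchangeable, the $i$-th smallest empirical cost would have mean coverage at least $i/(N+1)$. In general they are not, since $\hat x_N$ is fitted to the first $N$ observations. The main theorem of Carè, Garatti and Campi [1] recovers the level $i/(N+1)$ by adding a margin to each $\mathbf q_j$. The purpose of this paper is to derive that theorem from a single identity, equation (8) below.

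### A. Notation

The numbers $c_1,\ldots,c_N$ arranged in nondecreasing order are written $c_{(1)},\ldots,c_{(N)}$. The symbols $\prec$ and $\preceq$ denote the positive definite and positive semi-definite orders, and $\dagger$ is the Moore-Penrose inverse. We set

$$K_k:=A_k^TA_k,\qquad T:=\sum_{\ell=1}^N K_\ell,$$

and, for $j\le N$,

$$M_j:=T-K_j,\qquad g_j:=A_j^T(A_j\hat x_N-b_j).$$

*Completing the square* refers to the inequality

$$2a^Tz-z^TPz\le a^TP^{-1}a\qquad(P\succ0),\tag{1}$$

whose two sides differ by $(z-P^{-1}a)^TP(z-P^{-1}a)$.

### B. Bibliographic remarks

The theorem is stated in [1], where a chain of matrix inequalities reduces it to a refined bound whose proof is left to a technical report. The journal version is [2], and we know of no other proof.

The plan of ranking $N+1$ exchangeable auxiliary quantities is already that of Carè, Garatti and Campi. Their quantities involve both the leave-one-out estimates and the estimate from all $N+1$ observations, and are controlled through a worst-case optimization over the unseen observation.¹ What is new here is the choice of score. With it, the main theorem needs neither the estimate from $N+1$ observations, nor the worst-case optimization, nor the refined bound and the subsequent reduction.

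The counting step, Lemma 1 below, is the standard argument of conformal prediction [3], [4], which has its roots in the tolerance limits of Wilks [5]. Enlarging in-sample scores by margins also underlies stable conformal prediction [6], [7], where the margins come from stability bounds that hold uniformly over the unknown response. No result of these works is assumed in our proofs.

¹ This account of their argument is from memory and has not been checked against the text of [2].

### C. Structure of the paper

Section II states the results, and Section III compares them on an example. Section IV contains the whole proof of the main theorem. Section V proves the two refinements.

## II. MAIN RESULT

### A. Main Theorem

For $j=1,\ldots,N$, let

$$\bar{\mathbf q}_j:=\begin{cases}\mathbf q_j+6\,g_j^TM_j^{-1}g_j&\text{if }K_j\prec\frac16M_j,\\ +\infty&\text{otherwise.}\end{cases}\tag{2}$$

*Theorem 1 ([1, Theorem 2]):* For i.i.d. observations with any distribution $F$,

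$$\Pr\{\mathbf q\le\bar{\mathbf q}_{(i)}\}\ge\frac{i}{N+1},\qquad i=1,\ldots,N.$$

⋆

*Remark 1 (agreement with the original statement):* Put $v_j:=A_j^\dagger b_j$ and $h_j:=f_j(v_j)$. Since $K_jv_j=A_j^Tb_j$, we have

$$f_j(x)=(x-v_j)^TK_j(x-v_j)+h_j,\qquad g_j=K_j(\hat x_N-v_j).$$

The finite value in (2) therefore equals

$$(\hat x_N-v_j)^T\big(K_j+6K_jM_j^{-1}K_j\big)(\hat x_N-v_j)+h_j,$$

which is the expression used in [1]. ⋆

### B. Two refinements

The first refinement is a by-product of our proof. Let

$$\mathbf q^*_j:=\begin{cases}\mathbf q_j+4\,g_j^T(M_j-2K_j)^{-1}g_j&\text{if }K_j\prec\frac12M_j,\\ +\infty&\text{otherwise.}\end{cases}\tag{3}$$

*Theorem 2:* We have $\mathbf q_j^*\le\bar{\mathbf q}_j$ for all $j$ and, for i.i.d. observations with any distribution $F$,

$$\Pr\{\mathbf q\le\mathbf q^*_{(i)}\}\ge\frac{i}{N+1},\qquad i=1,\ldots,N.$$

⋆

The second refinement is the intermediate bound of [1]. It plays no role in our proof of Theorem 1, and is included so that both least squares guarantees of [1] are covered. When $M_j\succ0$, let

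$$\gamma_j:=\lambda_{\max}\big(K_j^{1/2}M_j^{-1}K_j^{1/2}\big),\qquad W_j:=K_j+(4+2\gamma_j)K_jM_j^{-1}K_j .$$

If $M_j\succ0$ and $\gamma_j<1/\sqrt2$, then $2T-W_j\succ0$ (see Section V), and we set

$$\tilde{\mathbf q}_j:=(\hat x_N-v_j)^T\big(W_j+W_j(2T-W_j)^{-1}W_j\big)(\hat x_N-v_j)+h_j .\tag{4}$$

In all other cases, $\tilde{\mathbf q}_j:=+\infty$.

*Theorem 3 ([1, Theorem 3]):* For i.i.d. observations with any distribution $F$,

$$\Pr\{\mathbf q\le\tilde{\mathbf q}_{(i)}\}\ge\frac{i}{N+1},\qquad i=1,\ldots,N.$$

⋆

## III. NUMERICAL EXAMPLE

Take $A_k=I$ for all $k$, as in [1, Example 3], so that $\hat x_N$ is the sample mean. Then $M_j=(N-1)I$ and $\|g_j\|^2=\mathbf q_j$, and each finite threshold is a fixed multiple of $\mathbf q_j$. In particular,

$$\bar{\mathbf q}_j=\frac{N+5}{N-1}\,\mathbf q_j\quad(N\ge8),\qquad \mathbf q^*_j=\frac{N+1}{N-3}\,\mathbf q_j\quad(N\ge4).$$

The table gives the multipliers, with $\infty$ marking an infinite threshold.

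| $N$ | 3 | 4 | 8 | 15 | 100 |
|---|---|---|---|---|---|
| $\bar{\mathbf q}_j$ | ∞ | ∞ | 1.857 | 1.429 | 1.061 |
| $\mathbf q^*_j$ | ∞ | 5.000 | 1.800 | 1.333 | 1.041 |
| $\tilde{\mathbf q}_j$ | 8.400 | 3.755 | 1.793 | 1.354 | 1.046 |

Thus neither refinement dominates the other.

## IV. PROOF OF THEOREM 1

Probability enters only through the following lemma.

*Lemma 1:* Let $s_1,\ldots,s_{N+1}$ be exchangeable real random variables. Let $\mathbf c_1,\ldots,\mathbf c_N$ be thresholds, possibly $+\infty$, such that

$$\mathbf c_j<\mathbf q\ \Longrightarrow\ s_j<s_{N+1},\qquad j=1,\ldots,N.\tag{5}$$

Then $\Pr\{\mathbf q\le\mathbf c_{(i)}\}\ge i/(N+1)$ for $i=1,\ldots,N$. ⋆

*Proof:* Let $E_k$ be the event that fewer than $i$ of the $s_\ell$ are strictly below $s_k$. It occurs whenever $s_k$ occupies one of the first $i$ places in a sorted list, so at least $i$ of the events $E_1,\ldots,E_{N+1}$ always occur. These events are equally likely, hence $\Pr(E_{N+1})\ge i/(N+1)$. On $E_{N+1}$, by (5), fewer than $i$ of the $\mathbf c_j$ are strictly below $\mathbf q$. That is, $\mathbf q\le\mathbf c_{(i)}$. ∎

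For $k=1,\ldots,N+1$, let

$$G_k:=\sum_{\ell=1}^{N+1}f_\ell-f_k,$$

let $x_k$ be the minimizer of $G_k$ of least norm, and define the score

$$s_k:=G_k(x_k)+2f_k(x_k).\tag{6}$$

Permuting the observations permutes the scores in the same way, so the scores are exchangeable. It remains to verify (5) for $\mathbf c_j=\bar{\mathbf q}_j$.

Fix $j\le N$ with $\bar{\mathbf q}_j$ finite. Then $T\succeq M_j\succ0$, so $G_{N+1}$ has a unique minimizer and $x_{N+1}=\hat x_N$. Put $z:=x_j-\hat x_N$. We have

$$\begin{aligned}
s_{N+1}&=G_j(\hat x_N)+\mathbf q_j+\mathbf q,\\
G_j(\hat x_N)&=G_j(x_j)+z^T(M_j+K_{N+1})z,\\
f_j(x_j)&=\mathbf q_j+2g_j^Tz+z^TK_jz .
\end{aligned}\tag{7}$$

The first line holds because $G_{N+1}+f_{N+1}=G_j+f_j$. The second expands the quadratic $G_j$ about its minimizer, and the third expands $f_j$ about $\hat x_N$. Together with (6), they give

$$\boxed{\,s_j-s_{N+1}=\mathbf q_j-\mathbf q+4g_j^Tz-z^T(M_j-2K_j+K_{N+1})z.\,}\tag{8}$$

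Since $K_j\prec\frac16M_j$ and $K_{N+1}\succeq0$, the matrix in (8) is at least $\frac23M_j$. Completing the square,

$$s_j-s_{N+1}\ \le\ \mathbf q_j-\mathbf q+4g_j^Tz-\tfrac23z^TM_jz\ \le\ \mathbf q_j-\mathbf q+6g_j^TM_j^{-1}g_j\ =\ \bar{\mathbf q}_j-\mathbf q .$$

This gives (5), and Theorem 1 is proved. ∎

*Remark 2 (the weight 2):* With a weight $\lambda>1$ in place of $2$ in (6), the same expansions lead to the margin $\frac{\lambda^2}{\lambda-1}\,g_j^T(M_j-\lambda K_j)^{-1}g_j$ whenever $\lambda K_j\prec M_j$. The coefficient $\lambda^2/(\lambda-1)$ is smallest at $\lambda=2$. ⋆

## V. PROOFS OF THEOREMS 2 AND 3

### A. Proof of Theorem 2

Identity (8) used only $M_j\succ0$, which holds when $\mathbf q_j^*$ is finite. Drop $K_{N+1}$ from (8) and apply (1) with $a=2g_j$ and $P=M_j-2K_j$. The result is $s_j-s_{N+1}\le\mathbf q_j^*-\mathbf q$, so Lemma 1 applies.

If $\bar{\mathbf q}_j$ is finite, then $M_j-2K_j\succeq\frac23M_j\succ0$. Hence $4(M_j-2K_j)^{-1}\preceq6M_j^{-1}$ and $\mathbf q_j^*\le\bar{\mathbf q}_j$. ∎

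### B. Proof of Theorem 3

This argument is closer to the original one, in that it uses the estimate from all the observations. Let $x_0$ be the minimizer of $f_1+\cdots+f_{N+1}$ of least norm, and define the exchangeable scores

$$t_k:=f_k(x_k)+2\big(G_k(x_0)-G_k(x_k)\big),\qquad k=1,\ldots,N+1.$$

Fix $j\le N$ with $M_j\succ0$ and $\gamma:=\gamma_j<1/\sqrt2$. As before, $x_{N+1}=\hat x_N$. By Lemma 1, it suffices to show that $t_j-t_{N+1}\le\tilde{\mathbf q}_j-\mathbf q$.

We first check that (4) is well defined. For $X:=K_j^{1/2}M_j^{-1/2}$, both $XX^T$ and $X^TX$ have largest eigenvalue $\gamma$. Hence $K_jM_j^{-1}K_j\preceq\gamma K_j$ and $K_j\preceq\gamma M_j$, and so

$$2T-W_j\ \succeq\ 2M_j+(1-2\gamma^2)K_j-4\gamma K_j\ \succeq\ (2-4\gamma^2)M_j\ \succ\ 0 .$$

Next we bound $t_j$. Put

$$P:=M_j+K_{N+1},\qquad u:=x_j-x_0,\qquad r:=K_j(x_0-v_j).$$

The gradient of $G_j+f_j$ vanishes at $x_0$, which means that $Pu=r$. Expand $f_j$ about $x_0$ and $G_j$ about $x_j$, and use $K_j\preceq\gamma P$ and $P^{-1}\preceq M_j^{-1}$:

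$$\begin{aligned}
t_j&=f_j(x_0)+2r^Tu+u^TK_ju+2u^TPu\\
&\le f_j(x_0)+(4+\gamma)\,r^TP^{-1}r\\
&\le (x_0-v_j)^TW_j(x_0-v_j)+h_j .
\end{aligned}$$

Finally, put $w:=x_0-\hat x_N$ and $e:=\hat x_N-v_j$. Then $x_0-v_j=e+w$ and $t_{N+1}=\mathbf q+2w^TTw$. Therefore

$$t_j-t_{N+1}\ \le\ e^TW_je+h_j-\mathbf q+2(W_je)^Tw-w^T(2T-W_j)w\ \le\ \tilde{\mathbf q}_j-\mathbf q,$$

where the last step is (1). ∎
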